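# Recovering the Canonical Joint Distribution in Group Sequential Crossover Trials with Unknown Covariance, at a Sharp Cost for Complete Blocks

Claude

*Autonomous unpublished manuscript*

**Running Head:** The Cost of an Unknown Variance.

**Abstract:** Group sequential theory rests on a normal law with known covariance. Grayling, Wason and Mander established this law for crossover trials with complete blocks, compound symmetry and known variances. We ask how many patients are needed to recover it when the covariance is unknown. For any normal linear mixed model observed in independent replicates, we construct a randomised sequential sampling rule whose output is within $\varepsilon$ of the required law in total variation, at every parameter value. Known-variance boundaries for an $L$-stage trial then keep their strong familywise error control and their power to within $L\varepsilon$. For the complete block random-intercept model with $r$ treatments remaining, we determine the cost. The minimax expected number of additional patients in a stage is $\{1+o(1)\}\log(1/\varepsilon)/(r-1)$ as $\varepsilon\to0$. Rules of Stein's type need at least a constant multiple of $1/\varepsilon$, and no rule with finite expected sample size attains $\varepsilon=0$.

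## 1. INTRODUCTION

Boundaries, power calculations and post-trial inference for group sequential trials are usually derived from one model, the canonical joint distribution. It holds exactly in normal linear models with known covariance, and asymptotically much more widely (Jennison and Turnbull, 1997). Magirr et al. (2012) used it to control the familywise error rate strongly when several treatments share a control.

Grayling et al. (2018a) brought this theory to crossover trials. They showed that, with period-balanced complete blocks and a random patient intercept, dropping treatments leaves the canonical distribution intact for those that remain. They identified the assumption of known variance as a limitation. In their small-sample simulations, estimating the variance gave familywise error rates between 0.051 and 0.077 at nominal level 0.05.

The difficulty is an old one. No non-trivial fixed-sample test of a normal mean has power free of the variance (Dantzig, 1940). Stein (1945) obtained such a test by two-stage sampling, with a $t$ law replacing the normal law. Fully sequential rules are asymptotically efficient (Chow and Robbins, 1965), and a single prescribed coverage probability can be guaranteed at a bounded expected cost (Simons, 1968; see Woodroofe, 1977, for second-order expansions). For clinical trials, approximate or simulation-based solutions include those of Denne and Jennison (2000), Mehta and Tsiatis (2001), Zhou et al. (2014) and Grayling et al. (2018b).

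These methods repair particular operating characteristics. Recovering the canonical distribution itself would repair all of them at once, for every choice of boundaries. To our knowledge, the cost of doing so has not been determined.

We first show that it can be done to any accuracy $\varepsilon>0$ in any replicated normal mixed model, including models with incomplete blocks, carryover and unstructured covariance. Our main result concerns the model of Grayling et al. (2018a). Suppose a stage with $r$ treatments would need $n$ patients if the variance were known. Then an expected
$$
\frac{2t}{(r-1)\log[1+2t/\{(r-1)n\}]}+o(t),\qquad t=\log(1/\varepsilon),
$$
patients suffice as $\varepsilon\to0$, uniformly in the parameters. No rule based on that stage's data does better, provided $\log n=o(t)$ and the between-patient variance exceeds an explicit threshold.

Besides Stein's procedure, the proofs use three existing ideas. Imaginary normal noise can cancel real noise in expectation (Stefanski, 1989). A nearly positive signed kernel can be truncated to transform one statistical model into another (Lou et al., 2024, 2025). Occasional further sampling can correct an output distribution, as in Bernoulli factories (Keane and O'Brien, 1994). The new ingredients are a positivity estimate (Lemma B.1) and a decomposition of the normal law around Student's law (Lemma B.3). The latter yields the sharp constant.

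## 2. METHODS

### 2.1. Notation, Hypotheses and Analysis

Treatments $d=1,\dots,D-1$ are compared with control $0$ in at most $L$ stages. The null hypotheses are $H_{0d}:\tau_d\le0$.

Consider a stage at which the set $\mathcal A$ of experimental treatments remains. Put $k=|\mathcal A|$ and $r=k+1$. A *replicate* consists of $m$ new patients, one on each sequence of a list prespecified for $\mathcal A$. Given the earlier stages, the response vectors of successive replicates are independent, with
$$
Y_i\sim N_q(X\theta,\Omega).\tag{2.1}
$$
Here $X$ is known, while $\theta$ and the positive definite matrix $\Omega$ are unknown. We assume that $\tau_{\mathcal A}$ is an estimable linear function of $\theta$. The *complete block model* is the case treated by Grayling et al. (2018a). It has period-balanced complete block sequences, fixed intercept, period and treatment effects, and between- and within-patient variances $\sigma_b^2,\sigma_e^2>0$.

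The trial is planned as a complete block trial with group size $n_0$ and within-patient variance $\sigma_0^2$. In this *reference trial*, the stagewise estimates are independent $N(\tau,V)$ vectors, where $V=(\sigma_0^2/n_0)(I+\mathbf 1\mathbf 1^{\top})$. Let $V_{\mathcal A}$ be the submatrix indexed by $\mathcal A$.

A *rule* for a stage consists of an almost surely finite stopping time $N$, counted in replicates, and an output $T\in\mathbb R^k$. It uses that stage's data and, possibly, auxiliary randomisation. The rule is *$\varepsilon$-canonical* if
$$
\sup_{E}\bigl|\operatorname{pr}(T\in E)-N(\tau_{\mathcal A},V_{\mathcal A})(E)\bigr|\le\varepsilon
$$
at every parameter value in the model. Throughout, $t=\log(1/\varepsilon)$.

With $T_j$ the output of stage $j$, define
$$
Z_{dl}=\Bigl(\frac{n_0}{2\sigma_0^2\,l}\Bigr)^{1/2}\sum_{j=1}^lT_{dj}.
$$
Fix boundaries $f_l\le e_l$ with $f_L=e_L$. Treatment $d$ leaves the trial with $H_{0d}$ rejected if $Z_{dl}\ge e_l$, and leaves without rejection if $Z_{dl}<f_l$.

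Let $G$ be the covariance of the generalised least squares estimator of $\tau_{\mathcal A}$ from one replicate. Our benchmark is the largest eigenvalue
$$
\lambda=\bigl\|V_{\mathcal A}^{-1/2}GV_{\mathcal A}^{-1/2}\bigr\|.
$$
If $\Omega$ were known, $\lceil\lambda\rceil$ would be the number of replicates needed to bring that estimator's covariance down to at most $V_{\mathcal A}$. In the complete block model, $m\lambda=n$, where $n=n_0\sigma_e^2/\sigma_0^2$.

### 2.2. Familywise Error Rate Control

**Theorem 2.1.** *Under (2.1), for each $0<\varepsilon\le e^{-1}$ there is an $\varepsilon$-canonical rule with*
$$
E(N)\le\lambda+C\{(\lambda t)^{1/2}+t\}
$$
*for all $\theta$ and $\Omega$. The constant $C$ depends only on $q$.*

*Proof.* See Appendix B. ∎

**Theorem 2.2.** *Suppose every stage uses an $\varepsilon$-canonical rule. The joint law of all observed $Z_{dl}$ and all decisions is then within $L\varepsilon$, in total variation, of its law in the reference trial.*

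*In particular, suppose the reference trial has familywise error rate $\alpha$ at $\tau=0$, and power $1-\beta$ for $H_{0d}$ at $\tau_d=\delta$. For all covariances and nuisance effects, the familywise error rate is at most $\alpha+L\varepsilon$ at every $\tau$. The power for $H_{0d}$ is at least $1-\beta-L\varepsilon$ whenever $\tau_d\ge\delta$.*

*Proof.* Couple the two trials stage by stage. While their outputs agree, they retain the same treatments, and their next outputs can be made to agree with probability at least $1-\varepsilon$. This gives the first assertion.

The rest is the argument of Magirr et al. (2012). In the reference trial, generate all $L$ estimates for every treatment, whether or not they are observed. The fate of a treatment depends only on its own path, and raising that path preserves rejection. Hold the errors fixed and replace $\tau$ by $0$. This raises the path of every true null hypothesis, so any false rejection remains a rejection. The familywise error rate is thus at most $\alpha$. The same monotonicity gives the power bound. ∎

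Boundaries computed at level $\alpha-L\varepsilon$ therefore give strong control at level $\alpha$ in finite samples. The coverage of any confidence procedure based on the $Z_{dl}$ transfers in the same way.

### 2.3. Design Characteristics

The square-root term in Theorem 2.1 can be removed when only a scale factor matters. Call a stage *isotropic with $p$ degrees of freedom* if there are known matrices $Q$ and $Q_0$, the latter possibly empty, such that throughout the model:

- $Q_0X=0$;
- the first $k$ coordinates of $QX\theta$ are $V_{\mathcal A}^{-1/2}\tau_{\mathcal A}$;
- $\operatorname{cov}(QY_i\mid Q_0Y_i)=\lambda I_p$.

The complete block model is isotropic with $p=m(r-1)$. Suitably symmetric designs are isotropic with $p=k$, even with incomplete blocks, carryover and arbitrary covariance across periods. Both facts are verified in Appendix A.

Define
$$
\Psi(\lambda,t)=\frac{2t}{p\log\{1+2t/(p\lambda)\}}=\int_0^1\lambda^{1-s}(\lambda+2t/p)^s\,ds.\tag{2.2}
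$$
The integral shows that $\Psi$ increases in $\lambda$, that $\Psi/\lambda$ decreases in $\lambda$, and that $0\le\partial\Psi/\partial t\le1/p$. Hence $\Psi$ is subadditive in $\lambda$, and $\lambda\le\Psi\le\lambda+t/p$.

**Theorem 2.3.** *Fix the design of a stage and any $\eta>0$.*

1. *Suppose the stage is isotropic with $p$ degrees of freedom. There is a constant $C$ such that, for every $0<\varepsilon<1$, some $\varepsilon$-canonical rule satisfies*
$$E(N)\le\Psi(\lambda,t)+\eta t+C$$
*at every parameter value.*

2. *In the complete block model there are $c,t_0>0$ such that, for $t\ge t_0$, every $\varepsilon$-canonical rule satisfies*
$$E(N)\ge\Psi(\lambda,t)-\eta t$$
*at every parameter value with $\lambda\le e^{ct}$ and $\sigma_b^2>2t\sigma_0^2/\{r(r-1)n_0\}$.*

3. *In the complete block model, as $\varepsilon\to0$,*
$$
\inf_{\varepsilon\text{-canonical rules}}\ \sup_{\theta,\sigma_b^2,\sigma_e^2}\{mE(N)-n\}=\{1+o(1)\}\frac{\log(1/\varepsilon)}{r-1}.
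$$

*Proof.* See Appendix B for part 1 and Appendix C for parts 2 and 3. ∎

The same proofs apply to independent $N_p(\mu,\lambda I)$ observations with target $N_p(\mu,I)$, where no condition on $\sigma_b^2$ arises. For Stein's original univariate problem, the minimax cost is thus $\{1+o(1)\}\log(1/\varepsilon)$ observations.

To compare this with existing methods, call a rule *conditionally normal* if it has the following property. There are statistics $g_1\ge1/N$ and $g_0\ge0$ such that, given $(N,g_0,g_1)$, the first coordinate of $V_{\mathcal A}^{-1/2}(T-\tau_{\mathcal A})$ is $N(0,\lambda g_1+g_0)$. This covers Stein's procedure. More generally, it covers weighted averages of the replicate estimates whose sample size and weights are chosen from residuals independent of the average, with or without added normal noise.

**Theorem 2.4.** *Consider the complete block model.*

1. *Any $0$-canonical rule has $E(N)=\infty$ at every parameter value.*
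2. *There is $c>0$ such that, for all small $\varepsilon$, every conditionally normal $\varepsilon$-canonical rule has $\sup\{E(N)-\lambda\}\ge c/\varepsilon$.*

*Proof.* See Appendix C. ∎

## 3. EXAMPLE: TOMADO

Grayling et al. (2018a) redesigned the four-treatment TOMADO trial with $L=3$ and $\sigma_0^2=6.51$. One of their designs has $n_0=36$, familywise error rate 0.05 and power 0.83. Take $\varepsilon=10^{-4}$. By Theorems 2.1 and 2.2, both probabilities can be preserved to within 0.0003, whatever the true covariance.

Table 1 gives $m\Psi$, the leading term of the optimal expected number of patients in a stage of the complete block model. These are asymptotic benchmarks. We have not bounded the remainder in Theorem 2.3 numerically, and do not claim that our construction attains them at this $\varepsilon$.

**Table 1.** Values of $m\Psi(\lambda,t)$ for $n_0=36$ and $\varepsilon=10^{-4}$.

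| $\sigma_e^2/\sigma_0^2$ | Known variance | $r=4$ | $r=3$ | $r=2$ |
|---|---|---|---|---|
| 0.5 | 18 | 20.9 | 22.3 | 26.1 |
| 1 | 36 | 39.0 | 40.4 | 44.6 |
| 2 | 72 | 75.0 | 76.5 | 80.9 |

## 4. DISCUSSION

For normal responses, the covariance assumptions behind group sequential crossover theory can be removed to any prescribed accuracy, without changing the boundaries. In the complete block model, each patient contributes $r-1$ within-patient degrees of freedom. The worst-case price is therefore asymptotically $\log(1/\varepsilon)$ degrees of freedom in a stage. This is exponentially smaller than the price paid by conditionally normal rules.

The rules were built to identify this limit and are not ready for clinical use. They use auxiliary randomisation, monitor the variance replicate by replicate, and involve large constants. Their sample size has no deterministic bound, which is unavoidable if power is to be guaranteed at every variance. We have also assumed that no patients drop out.

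Two questions remain open. We do not know the optimal excess sample size without isotropy. Also, our lower bounds treat each stage separately, so sharing variance information across stages may reduce the total cost of a trial.

## APPENDIX A: FURTHER TECHNICAL DETAILS

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on dimensions and on auxiliary constants already fixed. They never depend on $t$, on sample sizes or on unknown parameters.

**A common reduction.** In any model (2.1), let $QY_i$ be unbiased for $V_{\mathcal A}^{-1/2}\tau_{\mathcal A}$, and let the rows of $Q_0$ be a basis of the error contrasts. Adjusting $QY_i$ for $Q_0Y_i$ gives the generalised least squares estimator (Rao, 1967). Hence $\Gamma=\operatorname{cov}(QY_i\mid Q_0Y_i)$ has norm $\lambda$. Here we put $p=k$.

For an isotropic stage we instead use its own $Q$ and $Q_0$, so that $\Gamma=\lambda I_p$. In either case it suffices to approximate $N_p(\mu,I)$, where $\mu=QX\theta$, and then multiply the first $k$ coordinates by $V_{\mathcal A}^{1/2}$.

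**Isotropic stages.** In the complete block model, the estimates of $\tau_{\mathcal A}$ are differences of treatment means. They are within-patient contrasts, and after multiplication by $V_{\mathcal A}^{-1/2}$ they have covariance $\lambda I_k$. Their coefficient vectors are therefore orthogonal and of equal known length. Extend these to an orthogonal basis, with that common length, of the $m(r-1)$ within-patient contrasts. This gives $Q$, and $Q_0$ is empty.

Alternatively, suppose the list of sequences is invariant under a doubly transitive group of relabellings of the $r$ treatments. Let patients be independent, with a common arbitrary covariance across periods. Let the mean consist of period, direct and first-order carryover effects, with $\tau_{\mathcal A}$ estimable. The covariance of the estimated centred direct effects is invariant under the group, so it is a multiple of $I-\mathbf 1\mathbf 1^\top/r$. Thus $G$ is a multiple of $V_{\mathcal A}$, and the common reduction gives isotropy with $p=k$.

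**Lemma A.1.** *The data provide independent $N_p(0,\Gamma)$ residuals $R_1,R_2,\dots$ with the following property. One may inspect them up to a stopping time $J$, choose $x>0$ from what has been seen, and obtain a statistic $M$ with conditional law $N_p(\mu,\Gamma/x)$. Randomisation is allowed. The number of replicates used satisfies $E(N)\le E\max(J,x)+C$.*

*Proof.* Let $a$ be the rank of $Q_0$, and discard redundant rows. Given the covariates $Q_0Y_i$, the vectors $QY_i$ follow a normal regression with intercept $\mu$ and error covariance $\Gamma$. After $j\ge a+1$ replicates, the intercept estimate $M_j$ has law $N(\mu,\Gamma/\mathcal I_j)$. Here $\mathcal I_j$ is the squared distance of $\mathbf 1_j$ from the span of the covariate columns.

Let $R_1,\dots,R_{j-a-1}$ be the recursive residuals (Brown et al., 1975). Given the covariates, they are independent $N(0,\Gamma)$ vectors and are independent of $M_j$. In particular, they are independent of the covariates.

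Stop at the first $N\ge J+a+2$ with $\mathcal I_N\ge x$, and put
$$M=M_N+(x^{-1}-\mathcal I_N^{-1})^{1/2}R_{J+1}.$$
Conditioning on the covariates and on everything inspected fixes $N$ and gives the stated law.

If $a=0$ then $\mathcal I_j=j$. Otherwise the covariate span is a uniformly random subspace, so $1-\mathcal I_j/j$ has the $\mathrm{Beta}\{a/2,(j-a)/2\}$ law. Thus $\operatorname{pr}(\mathcal I_j<x)\le a(a+2)/(j-x)^2$ for fixed $x<j$. Summing over $j\ge\max(J+a+2,x+1)$ bounds $E(N)$. ∎

We call $\max(J,x)$ the *cost*. Write $\hat\Gamma_j=j^{-1}\sum_{i\le j}R_iR_i^\top$. We use the standard bounds
$$
\operatorname{pr}(\|\hat\Gamma_j-\Gamma\|>u\lambda)\le Ce^{-cj\min(u,u^2)},\qquad E\|\hat\Gamma_j-\Gamma\|\le C\lambda j^{-1/2}.\tag{A.1}
$$
We also use Chernoff's bound $(ue^{1-u})^{j/2}$ for the lower ($u<1$) or upper ($u>1$) tail of $\chi^2_j/j$ at $u$.

**Lemma A.2.** *Fix $0<\vartheta\le1/10$. Let $J_0=\min\{j\ge2:\|\hat\Gamma_j\|\le j/\vartheta\}$, $\Lambda=J_0/\vartheta$ and $\mathcal G=\{|\Lambda-\lambda|\le\vartheta\lambda\}$. Then $E(\Lambda+\lambda;\mathcal G^c)\le C$.*

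*Proof.* Put $u=j/(\vartheta\lambda)$. Suppose $u<1-\vartheta$. Projecting on a leading eigenvector of $\Gamma$ gives
$$\operatorname{pr}(J_0=j)\le(ue^{1-u})^{j/2}\le eu\{(1-\vartheta)e^{\vartheta}\}^{j/2-1}.$$
On this event $\Lambda+\lambda\le2j/(\vartheta u)$, so these terms have a bounded sum.

Suppose $u>1+\vartheta$, so that $\Lambda+\lambda\le2j/\vartheta$ on $\{J_0=j\}$. For $j\ge C$, that event forces $\|\hat\Gamma_{j-1}\|>(1+\vartheta/2)\lambda$. By (A.1) it has probability at most $Ce^{-cj}$, and again the sum is bounded. ∎

We call this step the *pilot*. Later residuals are independent of it.

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

Let $\phi$ be the $N_p(0,I)$ density, and $\phi_A$ the $N_p(0,A)$ density. The first lemma tops up an unknown covariance to a known one.

**Lemma B.1.** *Let $\nu\ge4$ and $0<\kappa<1/2$. There is a randomised function $\xi$ of $\nu$ vectors with the following property. Suppose that these vectors and $W$ are independent $N_p(0,A)$, with $0\prec A\preceq(1-2\kappa)I$. Then $W+\xi$ is within $Ce^{-c\nu\kappa^2}$ of $N_p(0,I)$ in total variation.*

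*Proof.* Call the vectors $R_1,\dots,R_\nu$ and put $\hat A=\nu^{-1}\sum R_jR_j^\top$. Let $U$ be independent and uniform on the unit sphere of $\mathbb R^\nu$, and put $b=\sum U_jR_j$. Define the signed density
$$K(y)=E_U\,\phi(y-ib)=\phi(y)E_U\{e^{|b|^2/2}\cos(b^\top y)\}.$$
It integrates to one.

*Step 1: $K$ is correct on average.* Unconditionally, $b\sim N(0,A)$. The Fourier transform of $K$ is $e^{-|u|^2/2}E_Ue^{-u^\top b}$, so $E(\phi_A*K)=\phi$. Moreover,
$$\|\phi_A*K\|_1\le E_U\exp\{b^\top(I+A)^{-1}b/2\},$$
and the right side has $3/2$-th moment at most $2^p$.

By (A.1), the event $\mathcal E=\{I-\hat A\succeq\kappa I\}$ fails with probability at most $Ce^{-c\nu\kappa^2}$. Hölder's inequality gives a bound of the same form for $E(\|\phi_A*K\|_1;\mathcal E^c)$.

On $\mathcal E$, draw $\xi$ from the normalised positive part of $K$. This density is within $2\int K_-$ of $K$ in $L^1$. Off $\mathcal E$, put $\xi=0$. It remains to show that $\int K_-\le Ce^{-c\nu\kappa^2}$ on $\mathcal E$.

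*Step 2: the Laplace transform of $K$.* The Bessel product formula gives $E e^{isU_1}=\prod_j(1-s^2/z_j^2)$, where the $z_j$ are the positive zeros of $J_{\nu/2-1}$. They satisfy $\sum z_j^{-2}=1/(2\nu)$ and $z_j>\nu/2-1$ (Watson, 1944, Chapter 15). Thus $a_j=\nu/z_j^2$ satisfies $\sum a_j=1/2$ and $a_j\le16/\nu$.

Replace $K$ by its image under $y\mapsto(I-\hat A)^{-1/2}y$, which preserves $\int K_-$. Its Laplace transform becomes
$$
\mathcal L(z)=e^{(z^\top z+w)/2}\prod_j(1-a_jw),\qquad w=z^\top Hz,\qquad H=(I-\hat A)^{-1}-I.
$$
Note that $0\preceq H\preceq\kappa^{-1}I$.

Put $\rho=c_0\kappa\nu^{1/2}$, with $c_0$ small. We may assume that $\rho$ is large, since otherwise the lemma is trivial. For complex $|z|\le5\rho$ we have $|a_jw|\le1/2$. There $\mathcal L(z)=\exp\{z^\top z/2+g(z)\}$, where
$$g(z)=\sum_j\{\log(1-a_jw)+a_jw\},\qquad |g(z)|\le8|w|^2/\nu\le Cc_0^2\rho^2.$$
By Cauchy's estimates, the Hessian of $g$ has norm at most $Cc_0^2$ on $|z|\le3\rho$. Also, $g$ is even, and $g\le0$ at real points.

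Let $s,u$ be real, with $|s|\le2\rho$. Put $w_s=s^\top Hs$ and $w_u=u^\top Hu$. At $z=s+iu$, the Cauchy–Schwarz inequality gives
$$|1-a_jw|^2\le(1-a_jw_s)^2+2a_jw_u(1+a_jw_s)+a_j^2w_u^2.$$
Since $a_jw_s\le64c_0^2\kappa$, it follows that
$$
\frac{|1-a_jw|}{1-a_jw_s}\le1+a_jw_u\frac{1+a_jw_s}{(1-a_jw_s)^2}\le\exp\{a_jw_u(1+\kappa/2)\}.
$$
Multiplying over $j$, we obtain for every real $u$
$$
|\mathcal L(s+iu)|/\mathcal L(s)\le\exp(-|u|^2/2+\kappa w_u/4)\le e^{-|u|^2/4}.\tag{B.1}
$$

*Step 3: inversion.* We have
$$
K(y)=(2\pi)^{-p}e^{-s^\top y}\mathcal L(s)\int e^{-iu^\top y}\frac{\mathcal L(s+iu)}{\mathcal L(s)}\,du.
$$
If $|y|\le\rho$, the map $s\mapsto y-\nabla g(s)$ is a contraction of $\{|s|\le2\rho\}$. Take its fixed point. For $|u|\le\rho$, the integrand is then $\exp\{-|u|^2/2+O(c_0^2|u|^2)\}$. By (B.1), the integral is within $Cc_0^2+Ce^{-\rho^2/8}$ of $(2\pi)^{p/2}$. Hence $K(y)>0$.

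If $|y|>\rho$, take $s=\rho y/|y|$. Then $|K(y)|\le Ce^{-\rho|y|+\rho^2/2}$. Therefore $\int K_-\le Ce^{-\rho^2/4}$, as required. ∎

**Lemma B.2.** *There is a constant $B$ with the following property. Let $t\ge1$, $\nu\ge Bt$ and $0<v\le1$. Using $2\nu$ residuals and Lemma A.1, one can produce a statistic within $e^{-2t}$ of $N_p(\mu,vI)$, with*
$$E\max(x,\lambda)\le(\lambda/v)\{1+C(t/\nu)^{1/2}\}.$$

*Proof.* Put $\kappa=(Bt/\nu)^{1/2}/8$ and $x=\|\hat\Gamma_\nu\|/\{v(1-3\kappa)\}$. Outside an event of probability at most $Ce^{-c\nu\kappa^2}$, we have $\|\hat\Gamma_\nu\|\ge(1-\kappa)\lambda$, and hence $A=\Gamma/(vx)\preceq(1-2\kappa)I$.

Apply Lemma B.1 to the next $\nu$ residuals, divided by $(vx)^{1/2}$, and output $M+v^{1/2}\xi$. The total error is at most $Ce^{-cBt}$, which is at most $e^{-2t}$ for large $B$. The bound on $x$ follows from (A.1). ∎

**Proof of Theorem 2.1.** Run the pilot, and then apply Lemma B.2 with $\nu=\lceil\max(\Lambda/4,Bt)\rceil$. On $\mathcal G$ we have $\nu\ge\lambda/5$ and $J\le0.6\Lambda+2Bt+2\le\lambda+2Bt+2$. So on $\mathcal G$, the expected cost given the pilot is at most
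$$
v^{-1}\{\lambda+C(\lambda t)^{1/2}\}+Ct.\tag{B.2}
$$
Off $\mathcal G$, it is at most $C(\lambda/v+\Lambda+t)$. Take $v=1$ and apply Lemmas A.1 and A.2. ∎

For the sharp bound, we mostly use Stein's procedure, whose error has a known $t$ law. With small probability we instead use Lemma B.2 to supply the difference between that law and the normal.

Fix $0<\eta\le1/10$. For an integer $\nu\ge\eta t/2$, define
$$
h=\frac{2(1+4\eta)t}{\nu},\qquad1+\kappa=\frac{e^h-1}{h},\qquad P=(1+\kappa)\frac{\chi^2_\nu}{\nu}.\tag{B.3}
$$
Then $h\le6/\eta$ and $t/\nu\le\kappa\le e^h-1$. By Chernoff's bound we can fix $v\in(0,\eta)$, depending only on $\eta$, with two properties: $v(1+\kappa)\le1/4$, and the event $\mathcal D=\{P\le1/(2v)\}$ has probability at least $1-e^{-2t}$.

On $\mathcal D$, write $1/P=v+(1-v)w$, so that $w\ge v$. Define the subprobability density
$$\varphi(y)=E\{\phi_{wI}(y);\mathcal D\}.$$

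**Lemma B.3.** *Fix $0<\omega<1$. For all sufficiently large $t$ and every $\nu\ge\eta t/2$, there are*

- *a probability law $\varrho$,*
- *finitely many normal densities $\phi^{(j)}$, $j\ge1$, with covariances at least $(1-\gamma_j)I$, where $0\le\gamma_j\le1/4$, and*
- *probabilities $\pi_0,\pi_j,\pi_*$ summing to one,*

*such that $\psi=\pi_0\,\varphi*\varrho+\sum_{j\ge1}\pi_j\phi^{(j)}$ satisfies*
$$
\int(\psi-\phi)_+\le e^{-(1+\eta/3)t},\qquad\pi_*+\sum_{j\ge1}\pi_j(\gamma_j+\kappa^{1/2})\le9p\omega\kappa.\tag{B.4}
$$

*Proof.* We arrange that $\psi\le\phi$ on the ball $\mathcal B=\{|y|^2\le2(1+\eta)t\}$, and then bound the mass outside it.

*Step 1: a bound on $\varphi$.* On $\mathcal D$, put
$$\zeta=\frac1w-1=\frac{P-1}{1-vP}\ge\frac{P-1}{1-v}.$$
Let $\ell(u)=u^{-1}\log(1+u)$. For $s\ge0$ and $s'=s/(1-v)$,
$$
E(e^{-s\zeta};\mathcal D)\le Ee^{-s'(P-1)}=\exp\bigl(s'[1-(1+\kappa)\,\ell\{2s'(1+\kappa)/\nu\}]\bigr).
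$$
At $s'=(1+4\eta)t$, the argument of $\ell$ is $e^h-1$ and the square bracket vanishes. If $s\le(1+\eta)t$, then $s'\le(1+3\eta)t$, and the argument is smaller by at least $\eta\kappa/2$. On bounded intervals, $\ell'$ is negative and bounded away from zero. So for some $c_1>0$,
$$
E(e^{-s\zeta};\mathcal D)\le e^{-c_1\kappa s},\qquad0\le s\le(1+\eta)t.\tag{B.5}
$$
From now on let $s=(|y|^2-p)/2$. Then
$$
\varphi(y)/\phi(y)=E\{(1+\zeta)^{p/2}e^{-\zeta|y|^2/2};\mathcal D\}\le E(e^{-s\zeta};\mathcal D).\tag{B.6}
$$

*Step 2: a bounded correction.* We construct weights $a_j>0$ and normal densities $\phi^{(j)}$, depending only on $p$ and $\omega$, with covariances between $(1-\gamma_j)I$ and $I$, such that
$$
F=\sum a_j(\phi^{(j)}/\phi-1)\ \text{ is bounded},\qquad F\le s+p\omega,\qquad\sum a_j\gamma_j\le2p\omega.\tag{B.7}
$$
It suffices to treat $p=1$ and sum the resulting functions over the coordinates.

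The function $S(u)=e^{-\omega u^2/2}\cosh u$ is bounded, and
$$S(u)-1\le(1-\omega)u^2/2+C\min(u^4,1).$$
For an integer $j_1$, put
$$F_0(y)=j_1^{-1}\sum_{j=1}^{j_1}4^j\{S(2^{-j}y)-1\}.$$
Since $\sum_j\min(4^{-j}y^2,4^jy^{-2})\le3$, we have $F_0(y)\le(1-\omega)y^2/2+3Cy^2/j_1$. Also, $\int F_0\phi\to(1-\omega)/2$ as $j_1\to\infty$. For large $j_1$, the bounded function $F=F_0-\int F_0\phi$ is therefore at most $(y^2-1)/2+\omega$.

Now $S(2^{-j}y)\phi(y)$ has mass at most 2. It is a multiple of an equal mixture of two normal densities with variance $(1+\omega4^{-j})^{-1}$. So $F$ has the required form: the $j$th pair has total weight at most $2\cdot4^j/j_1$ and variance deficit at most $\omega4^{-j}$. This proves (B.7).

*Step 3: the case $\kappa\le\kappa_0$, for a small constant $\kappa_0$.* Put $\kappa'=\kappa/(1-v)$ and $\bar a=\sum a_j$. Let $\varrho$ be the point mass at zero, and take
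$$\pi_j=\kappa'a_j,\qquad\pi_*=2p\omega\kappa',\qquad\pi_0=1-\kappa'\bar a-\pi_*.$$
Then $\psi/\phi=\pi_0\varphi/\phi+\kappa'\bar a+\kappa'F$. Let $s_0=(1+2\sup F)/c_1$.

For $s\le s_0$, Taylor's theorem gives
$$e^{-s\zeta}1_{\mathcal D}\le1-s(P-1)/(1-v)+C(P-1)^2.$$
We have $E(P-1)=\kappa$ and $E(P-1)^2\le C(\kappa^2+\kappa/t)$. Hence (B.6) and (B.7) give
$$\psi/\phi\le1-p\omega\kappa'+C(\kappa^2+\kappa/t).$$
For $y\in\mathcal B$ with $s>s_0$, (B.5) and (B.6) give
$$\psi/\phi\le(1-\kappa'\bar a)e^{-c_1\kappa s_0}+\kappa'\bar a+\kappa'\sup F\le1-\kappa+C\kappa^2.$$
Both bounds are at most one when $\kappa_0$ is small and $t$ is large. Requiring also $2\bar a\kappa_0^{1/2}\le\omega$ gives the second inequality in (B.4).

*Step 4: the case $\kappa>\kappa_0$.* Let $w_0\in[v,1)$ be the value of $w$ at $P=1+\kappa$. Since $\operatorname{var}(P)\le C/t$ and $w\ge v$, we have $\|\varphi-\phi_{w_0I}\|_\infty\to0$ as $t\to\infty$, uniformly in $\nu$.

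Choose $r_0$ so that $\phi$ gives mass at least $1-\omega\kappa_0$ to the ball of radius $r_0$. Let $\varrho$ be $N\{0,(1-w_0)I\}$ conditioned on that ball. Take $\pi_*=2\omega\kappa_0$ and $\pi_0=1-\pi_*$, with no other components. The second inequality in (B.4) is then immediate.

We have $\varphi*\varrho\le\phi/(1-\omega\kappa_0)+o(1)$ uniformly. So $\psi\le\phi$ on any fixed ball once $t$ is large. Because $\varphi$ decreases radially, (B.5) and (B.6) give
$$\psi(y)\le C\exp\{-(1+c_1\kappa_0)(|y|-r_0)^2/2\}\le\phi(y)$$
for $y\in\mathcal B$ outside a sufficiently large fixed ball.

*Step 5: mass outside $\mathcal B$.* Apply the exponential Markov inequality to $\chi^2_p$ conditionally on $w$, and then use (B.5):
$$
\int_{|y|^2>2(1+3\eta/4)t}\varphi\le C\,E\{e^{-(1+\eta/2)t(1+\zeta)};\mathcal D\}\le Ce^{-(1+\eta/2)t}.
$$
The law $\varrho$ has bounded support, and each $\phi^{(j)}$ has bounded mean and covariance at most $I$. Hence $\int_{\mathcal B^c}\psi\le Ce^{-(1+\eta/2)t}$ for large $t$. This proves the first inequality in (B.4). ∎

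**Proof of Theorem 2.3(1).** It suffices to treat $t$ above a fixed threshold. For smaller $t$, use the rule for that threshold and enlarge $C$, recalling that $\lambda\le\Psi\le\lambda+t/p$. Write $\Psi(\lambda)$ for $\Psi(\lambda,t)$.

Add independent $N(0,\eta tI)$ noise to every $QY_i$. This replaces $\lambda$ by $\lambda+\eta t$. It increases $\Psi$ by at most $\Psi(\eta t)$, and $\Psi(\eta t)/t\to0$ as $\eta\to0$. Since $\eta$ is arbitrary, we may assume $\lambda\ge\eta t$.

*The rule.* Run the pilot with $\vartheta=\eta/4$. Put
$$\nu=p\bigl\lfloor(1-2\eta)\Psi\{\max(\Lambda,\eta t)\}\bigr\rfloor,$$
so that $\nu\ge\eta t/2$. Take the objects of Lemma B.3, with $\omega$ to be chosen, and select one of the following branches.

- With probability $\pi_0$, use $\nu/p$ new residuals to form the mean square $\hat\lambda\sim\lambda\chi^2_\nu/\nu$. Put $x=(1+\kappa)\hat\lambda$, so that conditionally $M\sim N(\mu,I/P)$. Output $M$ plus $(1-v)^{1/2}$ times a draw from $\varrho$.
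- With probability $\pi_j$, apply Lemma B.2 with variance $1-\gamma_j$. Add independent normal noise so that the target error is $v^{1/2}Z+(1-v)^{1/2}\Xi$, where $Z\sim\phi$ and $\Xi\sim\phi^{(j)}$ are independent. This is possible because that error has covariance at least $(1-\gamma_j)I$.
- With probability $\pi_*$, apply Lemma B.2 with variance $v$. Add $(1-v)^{1/2}$ times a draw from the density proportional to $(\phi-\psi)_+$.

Each use of Lemma B.2 has the block size from the proof of Theorem 2.1.

*Accuracy.* Condition on the pilot. Apart from an error of at most $2e^{-2t}$, the output is $\mu+v^{1/2}Z+(1-v)^{1/2}\Xi$, where $\Xi$ has subprobability density
$$\psi+\pi_*(\phi-\psi)_+\Big/\int(\phi-\psi)_+.$$
We have $\int(\phi-\psi)_+=\pi_*+\pi_0\operatorname{pr}(\mathcal D^c)+\int(\psi-\phi)_+$. By (B.4), the displayed density is within $2e^{-(1+\eta/3)t}+e^{-2t}$ of $\phi$ in $L^1$. The rule is thus $\varepsilon$-canonical for large $t$.

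*Cost of the first branch on $\mathcal G$.* The monotonicity properties of $\Psi$ give
$$(1-3\eta)\Psi(\lambda)\le\nu/p\le J_0+\nu/p\le(1-\eta)\Psi(\lambda).$$
Put $h_0=\log\{1+2t/(p\lambda)\}$, so that $h_0\le\log(3/\eta)$. Then $\Psi(\lambda)=\lambda(e^{h_0}-1)/h_0$ and $h_0\le h\le(1+10\eta)h_0$.

Let $\bar x=E(x)=\lambda(e^h-1)/h$. The derivative of $(e^h-1)/h$ lies between $0$ and $e^h$. Hence
$$
0\le\bar x-\Psi(\lambda)\le10\eta\lambda h_0e^{(1+10\eta)h_0}\le C_0\,\eta t\log(3/\eta),
$$
where $C_0$ is an absolute constant. Also $J\le(1-\eta)\bar x$, so $E(J-x)_+\le\Psi(\lambda)e^{-c\nu}\le C$. This branch has expected cost at most $\bar x+C$.

*Total cost.* On $\mathcal G$ we have $\lambda\kappa=\bar x-\lambda\le Ct$ and $t/\lambda\le Ct/\nu\le C\kappa$. By (B.2), branch $j$ has expected cost at most $\lambda+C\lambda(\gamma_j+\kappa^{1/2})$, and the last branch at most $C\lambda$. These constants do not depend on $\omega$. By (B.4), the expected cost given the pilot is at most
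$$\bar x+C+C\omega\lambda\kappa\le\bar x+C+\eta t,$$
once $\omega$ is chosen small enough.

Off $\mathcal G$, every branch has expected cost at most $C(\Lambda+\lambda)$, because $t\le\lambda/\eta$. Lemmas A.1 and A.2 now give
$$E(N)\le\Psi(\lambda)+\{C_0\eta\log(3/\eta)+\eta\}t+C.$$
The coefficient of $t$ tends to zero with $\eta$, which proves the claim. ∎

## APPENDIX C: PROOFS OF THE LOWER BOUNDS

We use Wald's (1947) information inequality in the following form. Suppose the Kullback–Leibler divergence from one parameter value to another is $\mathcal K$ per replicate. Then the divergence between the corresponding laws of any statistic produced by a rule is at most $\mathcal K\,E(N)$, with the expectation taken at the first value. Primes denote the second value.

**Proof of Theorem 2.3(2) and (3).** Take $\eta<1/10$, $\Delta^2=2(1-3\eta)t$ and $u=\Delta^2/(p\lambda)$. Increase the first coordinate of $V_{\mathcal A}^{-1/2}\tau_{\mathcal A}$ by $\Delta$, and adjust the intercept so that patient totals keep their means. Put
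$$\sigma_e'^2=(1+u)\sigma_e^2,\qquad\sigma_b'^2=\sigma_b^2-u\sigma_e^2/r.$$
The latter is positive by hypothesis.

Patient totals have the same law as before, and are independent of the within-patient contrasts. The law of $QY_i$ changes from $N_p(\mu,\lambda I)$ to a normal law with mean at distance $\Delta$ and covariance $\lambda(1+u)I$. Therefore $\mathcal K=(p/2)\log(1+u)$.

Let $y$ be the first coordinate of $V_{\mathcal A}^{-1/2}(T-\tau_{\mathcal A})$. Its two laws are within $\varepsilon$ of $N(0,1)$ and $N(\Delta,1)$. Let $\bar y$ be $y$ clipped to $[-\eta\Delta,\Delta]$, and put $F=\Delta^2/2-\Delta\bar y$. Then
$$
E(F)\ge\Delta^2/2-\Delta e^{-\eta^2\Delta^2/2}-2\Delta^2\varepsilon,\qquad
E'(e^F)\le1+e^{-\Delta^2/2}+\varepsilon e^{(1+2\eta)\Delta^2/2}.
$$
The last term is at most $e^{-\eta t}$. By Jensen's inequality, the divergence between the two laws of $y$ is at least $E(F)-\log E'(e^F)$. For large $t$, this is at least $(1-e^{-ct})\Delta^2/2$. When $\lambda\le e^{ct}$, it follows that
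$$
E(N)\ge(1-e^{-ct})\Psi\{\lambda,(1-3\eta)t\}\ge\Psi(\lambda,t)-3\eta t-2.
$$
Since $\eta$ is arbitrary, part 2 follows.

For part 3, the upper bound follows from part 1 and $\Psi\le\lambda+t/p$. For the lower bound, apply part 2 with $\lambda=t^2$ and $\sigma_b^2$ large, noting that $\Psi(t^2,t)=t^2+t/p+O(1)$. Finally, $m/p=1/(r-1)$. ∎

**Proof of Theorem 2.4.** For part 1, shift the mean by $\Delta$ as above and multiply $\Omega$ by $1+\Delta^2$. Then $\mathcal K=O(\log\Delta)$ as $\Delta\to\infty$, whereas the two output laws have divergence $\Delta^2/2$. So $E(N)$ cannot be finite.

For part 2, put $W=\lambda g_1+g_0$. Comparing characteristic functions gives $|Ee^{-u^2W/2}-e^{-u^2/2}|\le2\varepsilon$ for all $u$. Taking $u^2=1$ and $u^2=2$ yields $E(e^{-W/2}-e^{-1/2})^2\le5\varepsilon$. Hence there is $C_1$ such that, for small $\varepsilon$ and at every parameter value,
$$\operatorname{pr}(|W-1|>C_1\varepsilon^{1/2})\le1/10.$$

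Take $\lambda=c/\varepsilon$ and suppose that $E(N)\le2\lambda$. The event
$$\{N\le4\lambda,\ |\lambda g_1+g_0-1|\le C_1\varepsilon^{1/2}\}$$
then has probability at least $2/5$. Multiply $\Omega$ by $1+10C_1\varepsilon^{1/2}$. On this event $g_1\ge1/(4\lambda)$, so $\lambda'g_1+g_0-1>C_1\varepsilon^{1/2}$. Its probability at the new parameter value is therefore at most $1/10$.

The information inequality now bounds $\mathcal K\,E(N)$ below by a positive absolute constant. But $\mathcal K\le C\varepsilon$, so $\mathcal K\,E(N)\le2Cc$. This is a contradiction for small $c$. Thus $E(N)-\lambda>c/\varepsilon$. ∎
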